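\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[square,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\St}{\mathcal S}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Kc}{\mathcal K}
\newcommand{\rel}{\rho^{\mathrm{rel}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\nm}[1]{\lVert #1\rVert_1}
\newcommand{\Write}{\mathsf{Write}}
\newcommand{\Hold}{\mathsf{Hold}}
\newcommand{\Greedy}{\mathsf{Greedy}}

\title{Zero-Sample Near-Optimal Control of Weakly-Coupled MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many samples are needed to find a near-optimal stationary policy for an average-reward weakly-coupled Markov decision process (WCMDP) with $N$ arms? We show that when the arms share their unknown parameters, none are needed. For any class of uniformly forgetting WCMDPs with metric entropy $d$, one stationary policy, which uses no data and keeps no memory, has optimality gap $\widetilde O(\sqrt{d/N})$ on every model in the class. For identical arms this is $\widetilde O(1/\sqrt N)$, the rate of the ID policy with known dynamics. The rate is optimal: with $n$ samples in total, the worst-case gap is still $\Omega(\sqrt{d/(n+N)})$. For restless bandits we identify an open, full-measure set of instances such that, on each compact subset, one stationary policy is within $e^{-cN}$ of the exact optimum. Local stability is not required. Our policies store what they learn in the states of the arms. The main steps show that this storage is cheap whenever it is needed, and that in a generic restless bandit it is essentially free.
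\end{abstract}

\noindent\textbf{Keywords:} Weakly-coupled MDPs, restless bandits, sample complexity, stationary policies.

\section{Introduction}
A weakly-coupled Markov decision process (WCMDP) consists of $N$ small MDPs, called arms, that move independently but draw on common budgets at every step. Restless bandits (RBs) are the case of two actions and one budget \citep{whittle}. The joint state space is exponentially large. Nevertheless, when the dynamics are known, tractable policies earn an average reward per arm within $O(1/\sqrt N)$ of the optimum \citep{zhang}, and within $e^{-cN}$ for well-behaved RBs \citep{ggy,hong24}.

\citet{wu} asked how many simulator samples it takes to reach these guarantees when the dynamics are unknown. With $n$ samples per state-action pair of each unknown kernel, they obtained gaps $\widetilde O(N/\sqrt n+1/\sqrt N)$ for heterogeneous WCMDPs and $\widetilde O(N/\sqrt n+e^{-cN})$ for homogeneous RBs. To match the planning guarantees, these bounds need $n$ of order $N^3$ and $e^{\Omega(N)}$, respectively.

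The answer depends on how much memory the output policy may use, since a policy with a large memory can explore for a finite time without affecting its long-run average. We impose the strictest limit. The policy must be \emph{stationary}, meaning that its action is a randomized function of the current joint state. It has no clock, counter or estimate, and it never observes a transition. We ask:
\begin{quote}
\emph{When does a near-optimal stationary policy for a large WCMDP require any samples at all?}
\end{quote}
We give three results.
\begin{itemize}[leftmargin=1.5em,itemsep=1pt]
\item If the unknown dynamics lie in a class of metric entropy $d$, one stationary policy has gap $\widetilde O(\sqrt{d/N})$ on the whole class (Theorem~\ref{thm:main}). This covers identical arms, arms of several known types, and arms whose kernels depend on known features through shared parameters.
\item For generic RBs, the gap to the exact optimum can be made exponentially small, again without samples (Theorem~\ref{thm:rb}).
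\item With $n$ samples in total, the worst-case gap is $\Omega(\sqrt{d/(n+N)})$ (Theorem~\ref{thm:lower}). Thus the first $N$ samples do not improve the worst-case rate. Up to logarithms, samples become necessary for a vanishing gap exactly when $d$ is of order $N$, as it is for fully heterogeneous arms.
\end{itemize}

The idea is to use the arms as memory. A policy writes a message by correlating its actions with a fixed codeword, and reads it one step later from the correlation between the codeword and the states. Writing normally costs reward, and if actions barely affect transitions then a readable signal requires a constant fraction of all arms. We overcome this with a dichotomy: either some nearly optimal solution of the linear programming (LP) relaxation carries a readable signal, or a greedy rule that needs no memory is nearly optimal. For generic RBs we show that the exactly optimal policy nearly always activates some arms, and rests others, in the same state. The choice of \emph{which} of them to activate stores $\Omega(N)$ bits and costs nothing.

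These are results about the long-run criterion. Our policies have large constants and long transients, which we bound. Samples may well be useful for shortening those transients.

\section{Related Work}
\emph{Planning for average-reward RBs/WCMDPs.}
Asymptotic optimality for RBs goes back to \citet{weber}. \citet{ggy} and \citet{hong24} prove exponentially small gaps under non-degeneracy and stability conditions, and \citet{hong26} prove an $O(1/N)$ gap for homogeneous WCMDPs under related conditions. We borrow the use of a fixed priority order from the ID policy of \citet{zhang}, and a coupling with virtual arms from \citet{hong23}. Lemma~\ref{lem:turnpike} is a turnpike argument in the tradition of \citet{mckenzie}; \citet{gn} apply the related notion of dissipativity to RBs. All of these works assume known dynamics.

\emph{Learning for average-reward RBs/WCMDPs.}
The closest work is \citet{wu}. The tabular sample complexity is well understood \citep{wbg,zc}, but it is exponential in $N$ when applied to the joint system. Online algorithms such as those of \citet{xiong} and \citet{am} keep statistics of the past, so they are not stationary. We know of no earlier guarantee for a stationary policy that is chosen without knowledge of the dynamics and without data.

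\emph{Memory and signaling in control.}
\citet{cover} study bandits with a finite internal memory. \citet{peshkin} let a reactive policy use memory bits added to its environment. Signaling through actions appears in \citet{wits} and \citet{sokota}. In our setting nothing is added to the system, and the channel is the unknown kernel itself. We use random coding \citep{shannon}. We also scan a fixed list of controllers \citep{fu} in optimistic order \citep{kumar}.

\section{Problem Setup}
\paragraph{General notation.}
We write $[n]=\{1,\dots,n\}$ and treat distributions as row vectors. A single-armed policy $\pi$ maps states to distributions over actions, and $P^\pi$ is the transition matrix it induces. We write $P_{sa}=P(\cdot\mid s,a)$.

\subsection{Weakly-Coupled MDPs}
Each arm $i\in[N]$ has state space $\St=[S]$, action space $\Ac$ of size $A$, and kernel $P_i$. It has a known reward $r_i(s,a)\in[0,1]$ and known costs $c_{k,i}(s,a)\in[0,1]$ for $k\in[K]$. The \emph{idle} action $0$ has no cost. Arms move independently given their actions, which must satisfy
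\[
\sum\nolimits_i c_{k,i}(S_{i,t},A_{i,t})\le\alpha_kN\qquad\text{for all }k\text{ and }t .
\]
Put $\alpha=\min\{1,\alpha_1,\dots,\alpha_K\}>0$. A \emph{model} is a tuple $P=(P_i)_{i\in[N]}$. Let $\dist(P,Q)$ be the largest total variation distance between corresponding rows of two models.

A stationary policy $\Pi$ maps each $\bm s\in\St^N$ to a distribution over feasible joint actions. Let $\rho_T^\Pi(P,\bm s_0)$ be its expected reward per arm and per step over $T$ steps from $\bm s_0$. Let $\rho^\Pi(P,\bm s_0)$ be the limit as $T\to\infty$, and let $\rho^\star(P,\bm s_0)$ be the optimal value.

\subsection{LP Relaxation}
Let $\Y(P)$ be the set of tuples $y=(y_i)$ of distributions on $\St\times\Ac$ that satisfy the flow equations $\sum_{s,a}y_i(s,a)P_i(s'\mid s,a)=\sum_ay_i(s',a)$. Each $y_i$ \emph{induces} the policy $\pi_i(a\mid s)\propto y_i(s,a)$, taken to be idle in states of zero mass. Write $r(y)=\frac1N\sum_i\langle y_i,r_i\rangle$, and define $c_k(y)$ in the same way. The relaxation is
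\[
\rel(P)=\max\{r(y):\ y\in\Y(P),\ c_k(y)\le\alpha_k\text{ for all }k\}.
\]
The long-run state-action frequencies of any policy are feasible, so $\rho^\star(P,\bm s_0)\le\rel(P)$.

\subsection{Restless Bandits}
In an RB, $S\ge2$, $\Ac=\{0,1\}$, and all arms have the same kernel $P$ and reward $r$. Exactly $\alpha N$ arms take action $1$ at each step, where $\alpha\in(0,1)$ and $\alpha N$ is an integer. A \emph{plan} is a distribution $y$ on $\St\times\Ac$ with $\sum_sy(s,1)=\alpha$. Write $yP=\sum_{s,a}y(s,a)P_{sa}$. The relaxation $\rel(P)$ maximizes $\langle y,r\rangle$ over plans whose state marginal equals $yP$.

\section{Main Results}
\subsection{Main Result for WCMDPs}
\begin{assumption}[Uniform forgetting]\label{ass:forget}
For every arm $i$ and all single-armed policies $\pi_1,\dots,\pi_\tau$, any two rows of $P_i^{\pi_1}\cdots P_i^{\pi_\tau}$ are within total variation distance $1/2$.
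\end{assumption}
This is stronger than the uniform mixing assumption of \citet{wu}, which involves only constant sequences of policies. It holds with $\tau=\lceil1/p\rceil$ if any two rows of each $P_i$ share mass at least $p$.

A class $\mathcal P$ of models has \emph{entropy at most $d$} if some $\Theta\subseteq\mathcal P$ with $|\Theta|\le e^d$ contains a model within distance $N^{-3}$ of each $P\in\mathcal P$.

\begin{theorem}\label{thm:main}
Let $N\ge2$, and let $\mathcal P$ be a class of entropy at most $d$ whose models satisfy Assumption~\ref{ass:forget}. There is a stationary policy $\Pi$ such that for all $P\in\mathcal P$, all $\bm s_0$ and all $T$,
\[
\rel(P)-\rho^\Pi_T(P,\bm s_0)\le \frac{CS^4A^2\tau^4\log^3N}{\alpha^2}\sqrt{\frac{d+\log(2K)}{N}}+\frac{6N^4e^d}{T},
\]
where $C$ is an absolute constant. In particular, the first term bounds $\rho^\star(P,\bm s_0)-\rho^\Pi(P,\bm s_0)$.
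\end{theorem}

If all arms have the same kernel, then $d=O(S^2A\log(SN))$, even when rewards and costs differ across arms. With $M$ known types, $d$ is $M$ times larger. If the kernels are Lipschitz functions of a bounded parameter in $\mathbb R^D$, then $d=O(D\log N)$. Given precomputed tables, $\Pi$ takes $\mathrm{poly}(N,K,e^d)$ operations per step. Hence, for a fixed number of parameters, both the computation and the transient are polynomial in $N$.

\subsection{Main Result for RBs}
Fix $r$ and $\alpha$. Suppose the LP solution $y^\star$ uses both actions in one \emph{neutral} state $\tilde s$, and a single action $a^\star(s)$ in every other state. Put $a^\star(\tilde s)=0$. Let $\Phi$ be the restriction to zero-sum row vectors of the matrix with rows
\[
P_{s,a^\star(s)}-a^\star(s)(P_{\tilde s1}-P_{\tilde s0}),\qquad s\in\St .
\]
This is the local stability matrix of \citet{hong24} and \citet{wu}.

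\begin{assumption}[Generic kernel]\label{ass:generic}
(i) All entries of $P$ are positive, and $P_{s0}\ne P_{s1}$ for every $s$. (ii) The LP has a unique solution, which has exactly one neutral state. (iii) No eigenvalue of $\Phi$ has modulus one.
\end{assumption}
For each $\alpha$, this holds for Lebesgue-almost every pair $(P,r)$; see Lemma~\ref{lem:generic}. The RB assumptions of \citet{wu} imply (ii) and (iii), though not (i). They also require all eigenvalues of $\Phi$ to lie inside the unit circle, which we do not. Under (i), $\rho^\star$ does not depend on the initial state.

\begin{theorem}\label{thm:rb}
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For every compact set $\Kc$ of generic kernels there are constants $c,C,N_0>0$ with the following property. For $N\ge N_0$ and $\log N\le L\le cN$, there is a stationary policy $\Pi$ such that
\[
\rho^\star(P)-\rho_T^\Pi(P,\bm s_0)\le Ce^{-L}+2e^{5L}/T\qquad\text{for all }P\in\Kc,\ \bm s_0\text{ and }T.
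\]
\item For every sequence $a_N\to\infty$ there is one sequence of stationary policies $\Pi_N$ such that every generic $P$ satisfies $\max_{\bm s_0}[\rho^\star(P)-\rho^{\Pi_N}(P,\bm s_0)]\le e^{-N/a_N}$ for all large $N$.
\end{enumerate}
\end{theorem}
Taking $L=cN$ gives an exponentially small gap. The policy in (a) takes $e^{O(L)}$ operations per step, given precomputed tables. So for any fixed $b\ge1$, taking $L=b\log N$ gives gap $O(N^{-b})$ with polynomial computation and a polynomial transient.

\subsection{Lower Bound}
\begin{theorem}\label{thm:lower}
Let $M$ divide $N$, and let $n\ge0$. There is a class of $2^M$ models, with $M$ known arm types, $S=A=2$ and $K=\tau=\alpha=1$, such that the following holds. Suppose an algorithm draws at most $n$ single-arm transitions, possibly adaptively, and outputs a stationary policy $\widehat\Pi$. Then for each $\bm s_0$ there is a model $P$ in the class with
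\[
\E\bigl[\rho^\star(P,\bm s_0)-\rho^{\widehat\Pi}(P,\bm s_0)\bigr]\ge\frac1{16}\sqrt{\frac M{n+N}} .
\]
\end{theorem}
Here $d=M\log2$. So the dependence on $d$ and $N$ in Theorem~\ref{thm:main} is optimal up to logarithmic factors, even among algorithms that draw $N$ samples.

\section{A Random-Label Framework for Stationary Policies}
Our policies read the joint state and act on what they read, so the arms are dependent. This section replaces them by a system of independent arms.

\paragraph{Labels, rules and statistics.}
Each arm receives a \emph{label} $\omega_i$ from a finite set. The labels are drawn i.i.d.\ once, and then become a fixed part of the policy. A \emph{rule} $R$ specifies a single-armed policy $R_i(\omega)$ for each arm and each label value. To \emph{apply} $R$ is to let each arm draw its action independently from $R_i(\omega_i)$. A \emph{statistic} $g$ is a family of functions $g_i(\omega,s)\in[-1,1]$. We put
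\[
g(\bm s)=\sum\nolimits_ig_i(\omega_i,s_i),\qquad v(g)=\sum\nolimits_i\E_\omega\max\nolimits_sg_i(\omega,s)^2 .
\]

\paragraph{Forecasts.}
Let $R_0,R_1,\dots$ be the rules actually applied, and let $Q$ be a model. The \emph{forecast} under $Q$ is an imaginary system that draws new labels, starts all arms in state $1$, and applies this same sequence of rules, now treated as fixed, under $Q$. Let $\bar g_t$ be the expectation of $g$ at time $t$ in that system. It depends on the real system only through $R_0,\dots,R_{t-1}$.

Let $H$ be a multiple of $\tau$. Assumption~\ref{ass:forget} has the following consequence.
\begin{enumerate}[label=(\textbf{F}),leftmargin=3em]
\item Given an arm's label, its forecast law at a time $t\ge H$ is within total variation $2^{-H/\tau}$ of the law that the last $H$ rules produce from any starting state.
\end{enumerate}
In particular, suppose the label contains an independent uniform sign $\chi$ that the last $H$ rules do not use. If each $g_i$ is $\chi$ times a function that does not involve $\chi$, then $|\bar g_t|\le2N2^{-H/\tau}$.

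\begin{lemma}\label{lem:labels}
Let $\Theta$ be a finite set of models satisfying Assumption~\ref{ass:forget}. Let $\mathcal R$ and $\mathcal G$ be finite sets of rules and statistics, and let $\Lambda\ge2\log(8|\Theta||\mathcal G||\mathcal R|^H)$. There is a choice of labels with the following property. Let $Q\in\Theta$ and $\dist(P,Q)\le\zeta$. Let the arms evolve under $P$ from any state, with rules chosen from $\mathcal R$ in any causal way. Then for each $t\ge H$, with probability at least $1-e^{-\Lambda/2}$, the forecast under $Q$ satisfies
\[
|g(\bm S_t)-\bar g_t|\le4\sqrt{\Lambda v(g)}+4\Lambda+4N\bigl(2^{-H/\tau}+H\zeta\bigr)\qquad\text{for all }g\in\mathcal G .
\]
\end{lemma}
\begin{proof}
We use Bernstein's inequality. A sum of independent variables in $[-1,1]$ whose second moments total at most $v$ is within $\sqrt{2v\Lambda}+\Lambda$ of its mean, except with probability $2e^{-\Lambda}$.

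Fix $Q$, $g$ and a word $W\in\mathcal R^H$, and put $v=v(g)$. Let $m_i(\omega)$ be the mean of $g_i$ after arm $i$, with label $\omega$, runs $W$ under $Q$ from state $1$. Except with probability $4e^{-\Lambda}$ over the labels,
\[
\Bigl|\sum\nolimits_i\bigl(m_i(\omega_i)-\E m_i\bigr)\Bigr|\le\sqrt{2v\Lambda}+\Lambda,\qquad \sum\nolimits_i\max\nolimits_sg_i(\omega_i,s)^2\le2v+2\Lambda .
\]
By a union bound, we can fix labels for which this holds for all $(Q,g,W)$.

Now condition on the history up to time $t-H$. Draw in advance the independent variables that generate each arm's next $H$ actions and transitions. For each word $W$, they determine the state $\bm S^W$ that would result from applying $W$. The coordinates of $\bm S^W$ are independent. Hence $g(\bm S^W)$ is within $2\sqrt{v\Lambda}+3\Lambda$ of its mean for all $W$ and $g$, except with probability $2|\mathcal G||\mathcal R|^He^{-\Lambda}\le e^{-\Lambda/2}$. That mean is within $2N(2^{-H/\tau}+H\zeta)$ of $\sum_im_i(\omega_i)$. For the realized word we have $\bm S_t=\bm S^W$, and (\textbf F) gives $|\bar g_t-\sum_i\E m_i|\le2N2^{-H/\tau}$. Adding the errors proves the lemma.
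\end{proof}

We also record two standard consequences of Assumption~\ref{ass:forget}. Let $\mu$ be the unique stationary law of $Q_i^\pi$. For every zero-sum vector $e$ and every distribution $x$,
\begin{equation}\label{eq:pert}
\sum\nolimits_{t\ge0}\nm{e(Q_i^\pi)^t}\le2\tau\nm e,\qquad \nm{x-\mu}\le2\tau\nm{x-xQ_i^\pi}.
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}
\paragraph{Proof roadmap.}
At rare random times the policy starts a scan of $\Theta$. It keeps its place in the scan by writing a timer into the arms. This is expensive, but the scan is comparatively short. The scan stops at the first candidate that performs as its model predicts. A \emph{flexible} candidate leaves its own signature on the states, so the policy can follow it afterwards without the timer. If no signature is present, the policy acts greedily. Lemma~\ref{lem:read} shows that timers and signatures are read correctly, and Lemma~\ref{lem:greedy} is the dichotomy described in the introduction. Lemma~\ref{lem:segment} combines them.

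\subsection{Construction of the Policy}
For a large absolute constant $C_0$, set
\begin{gather*}
H=\tau\lceil3\log_2N\rceil,\quad \Lambda=C_0H(d+\log(KN)),\quad \theta=10\sqrt{\Lambda/N},\quad \theta_1=4\theta/\alpha,\\
\eta=\frac{\alpha}{8SH},\quad \kappa=\frac{\eta}{2S^2AH},\quad z=\frac{10\theta}\kappa,\quad \beta=\frac{S\theta}\kappa,\quad \varepsilon=\frac{600\tau SAz}\alpha .
\end{gather*}
Up to an absolute constant, $\varepsilon$ is at most the first term in Theorem~\ref{thm:main}. We may therefore assume $\varepsilon<1$. Then $S,H,\Lambda,\tau^2\le N/100$. Also $\theta_1\le z/40$, and $\theta,\beta,\theta_1/\alpha\le\varepsilon/6000$.

\paragraph{Candidates.}
For $Q\in\Theta$, let $\Y_0(Q)=\{y\in\Y(Q):c_k(y)\le\alpha_k-6\theta_1\text{ for all }k\}$. Mixing any LP-feasible point with weight $6\theta_1/\alpha$ of the all-idle solution gives a point of $\Y_0(Q)$. So a maximizer $y^\star_Q$ of $r$ on $\Y_0(Q)$ satisfies
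\begin{equation}\label{eq:tight}
r(y_Q^\star)\ge\rel(Q)-6\theta_1/\alpha .
\end{equation}
For a signed vector $u_i$ on $\St\times\Ac$, let $u_i^{\St}$ be its state marginal. Define the \emph{spread} of $y\in\Y(Q)$ by
\[
\sigma(y)=\max\Bigl\{\tfrac1N\sum\nolimits_i\nm{u_i^{\St}}:\ y+u\in\Y(Q),\ y-u\in\Y(Q)\Bigr\}.
\]
Scaling $u$ shows that
\begin{equation}\label{eq:scale}
\sigma(\lambda y+(1-\lambda)y')\ge\lambda\sigma(y)\qquad\text{for }y'\in\Y(Q),\ \lambda\in[0,1].
\end{equation}
Call $Q$ \emph{flexible} if some $y\in\Y_0(Q)$ has $r(y)\ge\rel(Q)-\varepsilon$ and $\sigma(y)\ge3z$. Otherwise call $Q$ \emph{rigid}.

List $\Theta$ as $Q^1,Q^2,\dots$ in nonincreasing order of the \emph{score} $\rel(Q)+2\varepsilon\mathbf 1\{Q\text{ is flexible}\}$. If $Q^j$ is flexible, let $y^j$ be a witness and let $u^j$ attain its spread. If $Q^j$ is rigid, put $y^j=y^\star_{Q^j}$ and $u^j=0$.

\paragraph{Labels.}
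A \emph{timer} is a pair $m=(j,h)$ with $j\in[|\Theta|]$ and $h\in[2H]$. There are $J=2H|\Theta|$ timers, ordered lexicographically. A label has the following independent parts:
\begin{itemize}[leftmargin=1.5em,itemsep=0pt]
\item a role, which is \emph{tester} with probability $\alpha/4$, \emph{reserve} with probability $\beta$, and \emph{ordinary} otherwise;
\item a uniform sign $\chi_j$ for each candidate $j$;
\item a uniform triple $(s_m,a_m,\chi_m)\in\St\times\Ac\times\{\pm1\}$ for each timer $m$.
\end{itemize}
Arm $i$ \emph{follows $j$} if it uses the policy induced by $y^j_i+\chi_ju^j_i$.

\paragraph{Rules.}
Let $0\le\ell\le N$. In each of the following rules, an arm idles unless told otherwise.
\begin{itemize}[leftmargin=1.5em,itemsep=0pt]
\item $\Write(m)$, for $m=(j,h)$. Testers follow $j$. Any other arm that has $\chi_m=1$ and is in state $s_m$ takes action $a_m$ with probability $\eta$.
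\item $\Hold(j,\ell)$. All testers, and all ordinary arms $i\le\ell$, follow $j$.
\item $\Greedy(Q,\ell)$. Each non-reserve arm uses the policy induced by $y^\star_{Q,i}$ with probability $\ell/N$.
\end{itemize}
A rule is \emph{admissible} at $\bm s$ if, for each $k$, its expected total cost of type $k$ at $\bm s$ is at most $(\alpha_k-\theta)N$.

\paragraph{Tests and signatures.}
For each candidate $j$, form the following sums over the testers and divide them by $\alpha N/4$. The quantities $\hat r_j$ and $\hat c_{j,k}$ sum the expected one-step reward and costs of following $j$ from the current states. The \emph{signature} $Z_j$ sums $\chi_j\sgn\bigl((u^j_i)^{\St}(s_i)\bigr)$. Thus $Z_j=0$ if $Q^j$ is rigid. Candidate $j$ \emph{passes} at $\bm s$ if
\[
\hat r_j\ge r(y^j)-\theta_1,\qquad \hat c_{j,k}\le\alpha_k-5\theta_1\text{ for all }k,\qquad Z_j\ge2z\text{ if }Q^j\text{ is flexible}.
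\]

\paragraph{Reading timers.}
Fix $Q\in\Theta$. Let $\underline Q_i(s,s')=\min_aQ_i(s'\mid s,a)$ be the part of the kernel common to all actions. Let $s_i^\circ$ be a state of largest mass under the stationary law of the idle policy. Define
\[
\Delta_i=1-(\underline Q_i^H\mathbf 1)(s_i^\circ).
\]
Every $H$-step law from $s_i^\circ$ dominates $\underline Q_i^H(s_i^\circ,\cdot)$. By (\textbf F), it follows that
\begin{equation}\label{eq:diam}
\text{any two $H$-step laws of arm $i$ are within total variation }\Delta_i+2N^{-3},
\end{equation}
whatever the starting laws and the sequences of policies.

Call arm $i$ \emph{weak} if $\Delta_i\le1/(4S)$. Put $w_i(\omega)=\kappa\Delta_i$ if the arm is reserve, or is both ordinary and weak. Put $w_i(\omega)=0$ otherwise. Define
\[
g_i^{Q,m}(\omega,s)=w_i(\omega)\,\chi_m\sgn\bigl(Q_i(s\mid s_m,a_m)-Q_i(s\mid s_m,0)\bigr),\qquad E_Q=\sum\nolimits_i\E w_i^2 .
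\]
Then $v(g^{Q,m})\le E_Q$. Call $Q$ \emph{writable} if $E_Q\ge144\Lambda$. A timer $m$ is \emph{visible} at $\bm s$ if $g^{Q,m}(\bm s)\ge E_Q/2$ for some writable $Q$.

\paragraph{The policy.}
Let $T_0=H(J+N+2)+N^2$ and $p=1/(NT_0)$. At state $\bm s$, the policy $\Pi$ uses the first of the following cases that applies.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item With probability $p$, \emph{restart} by applying $\Write(1,1)$.
\item If some timer is visible, let $(j,h)$ be the largest. Set $m=(j+1,1)$ if $h=H$ and $j$ does not pass, and $m=(j,h+1)$ otherwise. If $m$ is a timer, apply $\Write(m)$.
\item If $Z_j\ge z$ for some $j$, take the first such $j$. Apply $\Hold(j,\ell)$ with the largest admissible $\ell$.
\item Apply the admissible $\Greedy$ rule with the largest expected immediate reward.
\end{enumerate}
If the sampled actions exceed a budget, all arms idle instead. Thus $\Pi$ is stationary and always feasible.

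Let $\mathcal G$ consist of the expected reward and costs of every rule, the unnormalized test sums, the statistics $g^{Q,m}$, and the number of testers. Both $\log|\mathcal R|$ and $\log|\mathcal G|$ are $O(d+\log(KN))$. So Lemma~\ref{lem:labels} applies when $C_0$ is large, and we fix the labels it provides. With these labels there are at most $(\alpha/4+\theta)N$ testers. Hence $\Write(m)$, $\Hold(j,0)$ and $\Greedy(Q,0)$ are admissible everywhere, and $\Pi$ always applies an admissible rule.

\subsection{Key Lemmas and Proof of the Theorem}
Fix $P\in\mathcal P$, and fix $Q\in\Theta$ with $\dist(P,Q)\le N^{-3}$. Forecasts are taken under $Q$, and we write $\rho=\rel(Q)$. Consider a window of $T_1=N^2T_0\le6N^4e^d$ steps from an arbitrary state.

By Hoeffding's inequality, some sampled action vector in the window exceeds a budget with probability at most $T_1Ke^{-2\theta^2N}\le1/N$. At a cost of $1/N$ in average reward, we may therefore analyze the process in which the sampled actions are always executed. Let $r_t$ be the expected reward per arm of the rule applied at time $t$, given $\bm S_t$.

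Let $\mathcal E$ be the event that the bound of Lemma~\ref{lem:labels} holds at all times $H\le t\le T_1$. It has probability at least $1-T_1e^{-\Lambda/2}\ge1-1/N$. On $\mathcal E$,
\begin{equation}\label{eq:acc}
|g(\bm S_t)-\gamma|\le4\sqrt{\Lambda v(g)}+6\Lambda\le\theta N\qquad\text{whenever }|\gamma-\bar g_t|\le1 .
\end{equation}
The allowance of $1$ absorbs the errors of order $N^{-2}$ that come from (\textbf F). The next three lemmas are statements about trajectories in $\mathcal E$.

\begin{lemma}\label{lem:read}
Let $t\ge H$.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=0pt]
\item A timer visible at time $t$ was written in the previous $H$ steps. If $Z_j\ge z$ at time $t$, then $j$ was followed in one of those steps.
\item Suppose $Q$ is writable and $t\ge2H$. A timer written at time $t$, and not in the previous $H$ steps, is visible at time $t+1$.
\item If $Q$ is not writable, then $Q$ is rigid and $Z_j<z$ at time $t$ for all $j$.
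\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:greedy}
Suppose $Q$ is rigid and case 4 is used throughout an interval of at least $N^2$ steps after time $H$. Then the average of $r_t$ over this interval is at least $\rho-2\varepsilon$.
\end{lemma}

The restarts cut the window into segments. A segment is \emph{clean} if it begins with a restart that is preceded, within the window, by $T_0$ steps without a restart.

\begin{lemma}\label{lem:segment}
One can delete at most $T_0$ steps from a clean segment so that the average of $r_t$ over the remaining steps, if any, is at least $\rho-4\varepsilon$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Restarts are independent coin flips, so each segment has expected length at most $1/p$. The expected number of segments that are not clean is at most $1+pT_0+p^2T_0T_1$. The expected number of deleted steps is at most $pT_1T_0$. In expectation, at most $4T_1/N$ steps are therefore lost in these two ways. Lemma~\ref{lem:segment} gives
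\[
\rho^\Pi_{T_1}(P,\bm s_0)\ge\rho-4\varepsilon-6/N\qquad\text{for every }\bm s_0 .
\]
Next, run the policies induced by an optimal LP solution for $P$ under $Q$. By \eqref{eq:pert}, their stationary reward and costs change by at most $4\tau N^{-3}$. Mixing with the idle solution restores feasibility and gives $\rel(P)\le\rho+8\tau N^{-3}/\alpha$. So the gap over one window is at most $5\varepsilon$. Finally, split $T$ steps into full windows and a remainder of fewer than $T_1$ steps.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:read}}
(a) If the sign $\chi_m$ or $\chi_j$ was not used in the last $H$ steps, then \eqref{eq:acc} applies with $\gamma=0$. For signatures this gives $|Z_j|\le\theta_1<z$. For timers it suffices to note that
\begin{equation}\label{eq:margin}
4\sqrt{\Lambda E}+6\Lambda<E/2\qquad\text{for }E\ge144\Lambda .
\end{equation}

(b) Fix an arm $i$ and a label with $w_i>0$. Let $x_u$ be the arm's forecast law at time $u$, given this label. We claim that $x_u(s_i^\circ)\ge1/(2S)$ for $u\ge H$. The idle stationary law gives $s_i^\circ$ mass at least $1/S$. For a weak arm the claim then follows from \eqref{eq:diam}. A reserve arm deviates from idling in $H$ steps with probability at most $H\eta\le1/(8S)$, so the claim follows from (\textbf F).

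Let $f=\mathbf 1-\underline Q_i\mathbf 1$. Then $\sum_{k<H}(\underline Q_i^kf)(s_i^\circ)=\Delta_i$, and $f(s)\le\frac12\sum_a\nm{Q_{i,sa}-Q_{i,s0}}$. Moreover $x_t\ge x_{t-k}\underline Q_i^k$ entrywise. Averaging over $0\le k<H$ gives
\[
\langle x_t,f\rangle\ge\Delta_i/(2SH).
\]
The triple $(s_m,a_m,\chi_m)$ was not used in the last $H$ steps. By (\textbf F), we may replace $x_t$ by its value for one fixed triple. We then apply $\Write(m)$ and average over the actual triple. The mean of $g_i^{Q,m}$ at time $t+1$ is
\[
w_i\,\frac{\eta}{2SA}\sum_{s,a}x_t(s)\nm{Q_{i,sa}-Q_{i,s0}}\ \ge\ w_i\,\frac{\eta}{SA}\langle x_t,f\rangle\ \ge\ w_i\kappa\Delta_i=w_i^2 .
\]
So the forecast of $g^{Q,m}$ is at least $E_Q-1$. By \eqref{eq:acc} and \eqref{eq:margin}, $m$ is visible.

(c) If $Q$ is not writable, then
\[
\kappa^2\Bigl(\tfrac12\sum\nolimits_{i\text{ weak}}\Delta_i^2+\beta\sum\nolimits_{i\text{ not weak}}\Delta_i^2\Bigr)<144\Lambda .
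\]
Use the Cauchy--Schwarz inequality for the weak arms, and $\Delta_i\le4S\Delta_i^2$ for the others. This gives $\frac1N\sum_i\Delta_i\le2\theta/\kappa+6\theta/\kappa=0.8z$. Stationary laws are $H$-step laws. So by \eqref{eq:diam} every spread is at most $0.8z+2N^{-3}<3z$, and $Q$ is rigid. Applying \eqref{eq:diam} to the two values of $\chi_j$ likewise gives $Z_j\le0.8z+\theta_1<z$. \qed

\subsection{Proof of Lemma~\ref{lem:greedy}}
\paragraph{Step 1: The spread bounds the influence of actions.}
Let $y\in\Y(Q)$ induce the policies $\pi_i$, with state marginals $\mu_i$. We claim that
\begin{equation}\label{eq:infl}
I(y):=\frac1N\sum_{i,s,a}y_i(s,a)\nm{Q_{i,sa}-Q_i^{\pi_i}(s,\cdot)}\le2SA\,\sigma(y).
\end{equation}
Fix an arm and drop its index. Choose $(s,a)$ with $y(s,a)>0$ so as to maximize the summand. Consider an excursion that starts at $s$ with action $a$ and then follows $\pi$ until it returns to $s$. Let $q$ be $y(s,a)$ times its expected state-action counts.

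The regenerative formula for a stationary law gives $0\le q\le y$. The vector $q$ satisfies the flow equations, because the excursion ends where it starts. Hence $u=q-\nm q\,y$ has zero total mass, satisfies the flow equations, and has $y\pm u\ge0$. Since $q$ uses $\pi$ outside $s$, and $\mu Q^\pi=\mu$,
\[
u^{\St}-u^{\St}Q^\pi=y(s,a)\bigl(Q_{sa}-Q^\pi(s,\cdot)\bigr).
\]
So $\nm{u^{\St}}$ is at least half of the largest summand. This proves \eqref{eq:infl}.

\paragraph{Step 2: A small spread keeps the greedy trajectory near the optimal one.}
Let the interval have length $n\ge N^2$. Let $y_t$ be the tuple of forecast state-action laws, averaged over labels, and let $x_t$ be its state marginals. Let $\bar y$ be the average of $y_t$ over the interval. By admissibility and \eqref{eq:acc}, we have $c_k(y_t)\le\alpha_k$ and $|r(y_t)-r_t|\le\theta$.

Each $\bar y_i$ satisfies the flow equations up to an error $2/n$ in $\ell_1$. By \eqref{eq:pert}, some $y'\in\Y(Q)$ has $\nm{y'_i-\bar y_i}\le4\tau/n\le\theta$ for all $i$. Write $y^\star=y_Q^\star$, with marginals $\mu_i^\star$. Put $y=(y^\star+y')/2$, which is LP-feasible, and use the notation of Step 1 for $y$.

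Since $y^\star\le2y$, \eqref{eq:pert} gives $\frac1N\sum_i\nm{\mu_i^\star-\mu_i}\le4\tau I(y)$. Next write $x_{i,t+1}=x_{i,t}Q_i^{\pi_i}+e_{i,t}$. Since $y'\le2y$, the average of $\nm{e_{i,t}}$ over $i$ and $t$ is at most $2I(y)+8\tau/n$. By \eqref{eq:pert}, the average of $\nm{x_{i,t}-\mu_i}$ is at most $2\tau(2I(y)+8\tau/n+2/n)$. Hence $D_t=\frac1N\sum_i\nm{x_{i,t}-\mu_i^\star}$ satisfies
\begin{equation}\label{eq:D}
\frac1n\sum\nolimits_tD_t\le16\tau SA\,\sigma(y)+\theta .
\end{equation}

\paragraph{Step 3: A large loss would make $Q$ flexible.}
At time $t$, consider $\Greedy(Q,\ell)$ with $\ell=\lfloor N(1-2D_t/\alpha)^+\rfloor$. Its forecast cost per arm is at most $(\ell/N)(\alpha_k-6\theta_1+D_t)\le\alpha_k-6\theta_1$, so it is admissible. Its forecast reward per arm is at least $r(y^\star)-3D_t/\alpha-\beta-1/N$. The greedy choice and \eqref{eq:acc} therefore give
\[
r(y_t)\ge r(y^\star)-3D_t/\alpha-\beta-3\theta .
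\]
By \eqref{eq:tight} and \eqref{eq:D}, the loss $G=\rho-r(\bar y)$ satisfies $G\le48\tau SA\,\sigma(y)/\alpha+\varepsilon/2$.

Suppose $G>\varepsilon$. Then $\sigma(y)\ge\alpha G/(96\tau SA)$. The point $(1-\varepsilon/G)y^\star+(\varepsilon/G)y$ is LP-feasible and has reward at least $\rho-\varepsilon/2-\varepsilon/100$. Mix it with weight $6\theta_1/\alpha\le1/2$ of the idle solution. The result lies in $\Y_0(Q)$ and has reward at least $\rho-\varepsilon$. By \eqref{eq:scale}, its spread is at least $\alpha\varepsilon/(192\tau SA)>3z$. This contradicts rigidity. So $G\le\varepsilon$, and the average of $r_t$ is at least $\rho-\varepsilon-\theta$. \qed

\subsection{Proof of Lemma~\ref{lem:segment}}
By Lemma~\ref{lem:read}(a), any write after time $H$ that is not a restart is caused by a strictly smaller timer written at most $H$ steps earlier. There are $J$ timers. So no write occurs once $HJ$ steps have passed without a restart. In particular, nothing is written in the $H$ steps before a clean segment, or after its first $HJ$ steps.

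If $Q$ is not writable, Lemma~\ref{lem:read}(c) shows that $Q$ is rigid and that all of these later steps use case 4. Lemma~\ref{lem:greedy} applies to them, unless there are fewer than $N^2$, in which case we delete them too. From now on let $Q$ be writable.

\paragraph{The scan.}
By Lemma~\ref{lem:read}(a,b) and induction, the largest visible timer during the scan is the one just written. So when candidate $j$ is tested, the testers have followed it for $H$ steps. Let $r_j^\circ$, $c_{j,k}^\circ$ and $Z_j^\circ$ be the means of the test quantities when $j$ is followed in stationarity under $Q$. By (\textbf F) and \eqref{eq:acc}, the observed values are within $\theta_1$ of these means whenever the testers have followed $j$ for the last $H$ steps.

The candidate built from $Q$ would therefore pass. So the scan accepts some candidate $j$ whose score is at least that of $Q$, and this candidate satisfies
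\begin{equation}\label{eq:pass}
r_j^\circ\ge r(y^j)-2\theta_1,\qquad c^\circ_{j,k}\le\alpha_k-4\theta_1\quad\text{for all }k .
\end{equation}
The policy then writes $(j,H+1),\dots,(j,2H)$. By Lemma~\ref{lem:read}(a) and induction, for the rest of the segment only timers $(j,h)$ with $h>H$ can be visible or written, and $Z_{j'}<z$ for all $j'\ne j$.

\paragraph{Case 1: $Q^j$ is rigid.}
Then $Z_j=0$, so case 4 is used once the writes have stopped. By \eqref{eq:pass}, following $j$ under $Q$ gives an LP-feasible point, so $r_j^\circ\le\rho$. With \eqref{eq:tight}, the score of $Q^j$ is at most $\rho+2\theta_1+6\theta_1/\alpha<\rho+2\varepsilon$. Hence $Q$ is rigid too, and Lemma~\ref{lem:greedy} applies as before.

\paragraph{Case 2: $Q^j$ is flexible.}
Passing the test gives $Z_j^\circ\ge2z-\theta_1$. By induction, $Z_j\ge2z-2\theta_1\ge z$ and the testers follow $j$ for the rest of the segment. Once the writes have stopped, every rule is of the form $\Hold(j,\ell)$.

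Suppose the cutoff has been at least $\ell<N$ for the last $H$ steps. Then the forecast total cost of $\Hold(j,\ell+1)$ is at most $Nc_{j,k}^\circ+2$. By \eqref{eq:acc} and \eqref{eq:pass}, this rule is admissible. So the cutoff reaches $N$ within $HN$ steps and stays there. After $H$ further steps,
\[
r_t\ge r_j^\circ-\beta-\theta\ge\rel(Q^j)-2\varepsilon\ge\rho-4\varepsilon ,
\]
where the last inequality compares the scores. At most $H(J+N+1)\le T_0$ steps were deleted. \qed

\section{Proof of Theorem~\ref{thm:rb}}
\paragraph{Proof roadmap.}
Call a plan $y$ \emph{$\delta$-split} if $\min\{y(s,0),y(s,1)\}\ge\delta$ for some state $s$. We first show that exactly optimal plans are split except with exponentially small probability. This yields a nearly optimal learning controller that uses $O(L)$ bits of memory and only split plans. We then store its memory in the choice of which arms receive which action, without changing its plans.

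Let $X_t$ be the empirical distribution of the arm states. By compactness, there are $p_0,\kappa_0>0$ such that every $P\in\Kc$ has all entries at least $p_0$ and satisfies $\nm{P_{s1}-P_{s0}}\ge\kappa_0$ for all $s$. Assumption~\ref{ass:forget} holds with $\tau=\lceil1/p_0\rceil$. Constants in this section depend only on $\Kc$, $r$ and $\alpha$, and $N$ is large.

\subsection{Step 1: Optimal Plans Are Split}
\begin{lemma}\label{lem:generic}
Almost every pair $(P,r)$ satisfies Assumption~\ref{ass:generic}. For fixed $r$, the generic kernels form an open set on which $y^\star$ is continuous. For each generic $P$ there are a vector $u\in\mathbb R^S$ and a function $\psi(s,a)\ge0$, vanishing exactly on the support of $y^\star$, such that every plan $y$ with state marginal $x$ satisfies
\begin{equation}\label{eq:dual}
\langle y,r\rangle=\rel(P)-\langle y,\psi\rangle+\langle x-yP,u\rangle .
\end{equation}
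\end{lemma}
\begin{proof}
Condition (i) holds almost everywhere. Under (i), the LP has at most $S+1$ independent equations, and every feasible point gives each state positive mass. For almost every $r$, the optimum is a unique vertex. This vertex has exactly one neutral state unless some deterministic policy has stationary activation frequency $\alpha$. That frequency is a rational function of $P$. Kernels with all rows equal show that it is not identically $\alpha$. So (ii) holds almost everywhere.

For each of the finitely many supports, $\det(\mathrm{Id}-\Phi\otimes\Phi)$ is a polynomial in $P$. It vanishes when (iii) fails, and it equals $1$ when all rows of $P$ are equal. So (iii) holds almost everywhere.

At a generic $P$, the optimal basis is non-degenerate and the optimum is unique. Hence all dual slacks $\psi$ outside the basis are positive, and the basis remains uniquely optimal near $P$. This gives openness and continuity. Summing the dual constraints against $y$ gives \eqref{eq:dual}.
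\end{proof}

\begin{lemma}\label{lem:bellman}
For each $Q\in\Kc$ there is a function $h_Q$ on the simplex, $p_0^{-1}$-Lipschitz in $\ell_1$, and for each empirical distribution $x$ there is a realizable plan $y_Q(x)$, with the following property. If $P\in\Kc$ and $\dist(P,Q)\le\zeta$, then applying $y_Q(x)$ at $X_t=x$ gives
\begin{equation}\label{eq:bell}
\langle y_Q(x),r\rangle+\E_Ph_Q(X_{t+1})-h_Q(x)\ge\rho^\star(P)-4\zeta/p_0 .
\end{equation}
Moreover, $\rho^\star(P)\ge\rel(P)-2/(p_0\sqrt N)$.
\end{lemma}
\begin{proof}
Feasibility of an action vector does not depend on the states. So one system can copy the actions of another, while each mismatched arm is coupled to its counterpart with probability at least $p_0$ per step. Changing one arm's state therefore changes the optimal discounted value per arm by at most $1/(Np_0)$. By symmetry, this value is a function of $X_t$.

Let the discount factor tend to one along a subsequence. This gives a Lipschitz solution $(\rho^\star(Q),h_Q)$ of the average-reward Bellman equation. Extend $h_Q$ to the simplex with the same Lipschitz constant, and let $y_Q$ be a maximizer in the equation. By coupling, replacing one kernel by the other changes the expectation of $h_Q$ or $h_P$ by at most $2\zeta/p_0$. Hence $|\rho^\star(P)-\rho^\star(Q)|\le2\zeta/p_0$, and \eqref{eq:bell} follows.

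For the last claim, simulate $N$ independent stationary arms under the policy induced by $y^\star$. Let the real arms copy their actions, changing as few as needed to meet the budget. On average, at most $\sqrt N$ actions are changed per step. With the same coupling, at most $\sqrt N/p_0$ arms are mismatched on average in the long run.
\end{proof}

\begin{lemma}\label{lem:turnpike}
For every $\varepsilon_0>0$ there are $\delta>0$ and $n_0$ with the following property. Let $P\in\Kc$, and let $h$ be $p_0^{-1}$-Lipschitz. Let $y_t$ be plans with marginals $x_t$ such that, for $-n_0\le t<n_0$,
\[
\nm{x_{t+1}-y_tP}\le\delta,\qquad\langle y_t,r\rangle+h(x_{t+1})-h(x_t)\ge\rel(P)-\delta .
\]
Then $\nm{y_0-y^\star(P)}\le\varepsilon_0$.
\end{lemma}
\begin{proof}
Otherwise take counterexamples with $\delta\to0$ and $n_0\to\infty$. By the Arzel\`a--Ascoli theorem and a diagonal argument, they have a limit. This limit is a two-sided sequence that satisfies the hypotheses with $\delta=0$ and has $y_0\ne y^\star$.

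Put $W(x)=h(x)-\langle x,u\rangle$ and $\psi_t=\langle y_t,\psi\rangle$. By \eqref{eq:dual}, $W(x_{t+1})-W(x_t)\ge\psi_t\ge0$. Since $W$ is bounded, $\sum_t\psi_t<\infty$. The mass of $y_t$ outside the support of $y^\star$ is $O(\psi_t)$. Writing $\mu^\star$ for the marginal of $y^\star$, we get
\[
x_{t+1}-\mu^\star=(x_t-\mu^\star)\Phi+e_t,\qquad\nm{e_t}=O(\psi_t).
\]
By (iii), we can solve this recursion forward on the stable subspace of $\Phi$ and backward on the unstable subspace. Since $x_t$ is bounded, this gives $\nm{x_t-\mu^\star}\le C\sum_k\lambda^{|t-k|}\psi_k$ for some $\lambda<1$.

Hence $x_t\to\mu^\star$ as $t\to\pm\infty$, and so $\sum_t\psi_t\le W(\mu^\star)-W(\mu^\star)=0$. Thus $x_0=\mu^\star$, and $y_0$ is supported on the support of $y^\star$. The budget equation then forces $y_0=y^\star$, a contradiction.
\end{proof}

\subsection{Step 2: A Controller with a Small Memory}
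A \emph{controller} has a finite memory and observes $X_t$ and the state of arm $1$. It chooses, possibly at random, a new memory value, a realizable plan, and an action for arm $1$ compatible with that plan. Because the arms are identical, the law of its observations and rewards does not depend on how the remaining actions are assigned to arms.

\begin{lemma}\label{lem:controller}
There are $\delta_0,c,C>0$ such that for $\log N\le L\le cN$ some controller has the following properties. It has at most $e^{CL}$ memory values, and all its plans are $\delta_0$-split. For every $P\in\Kc$, from any state and memory value, its expected total reward per arm over $T$ steps is at least $T(\rho^\star(P)-Ce^{-L})-Ce^{4L}$.
\end{lemma}
\begin{proof}
Let $2\varepsilon_0>0$ be the minimum over $\Kc$ of $\min_ay^\star(\tilde s,a)$. Take $\delta$ and $n_0$ from Lemma~\ref{lem:turnpike}. Set $\delta_1=\min\{\varepsilon_0,p_0\delta/5\}$ and $\delta_0=\delta_1\min\{\alpha,1-\alpha\}/(2S)$. The \emph{proportional plan} activates a fraction $\alpha$ of each state. It is $\min\{\alpha,1-\alpha\}/S$-split. Below, all plans are rounded to realizable ones, with errors $O(1/N)$.

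The controller works in cycles of $\lceil e^{4L}\rceil$ steps and clears its counts at the start of each cycle. For the first $\lceil e^{3L}\rceil$ steps it uses the proportional plan, chooses the action of arm $1$ by a fair coin, and counts that arm's transitions. It then takes $Q$ to be the point of a fixed $e^{-L}$-net of $\Kc$ closest to the empirical kernel.

For the rest of the cycle, the controller uses $y_t=y_Q(X_t)$ if this plan is $\delta_0$-split. Otherwise it mixes $y_t$ with weight $\delta_1$ of the proportional plan. So every plan it uses is $\delta_0$-split. The memory holds the position in the cycle, the counts, and the last state and action of arm $1$.

Consider a complete cycle. During exploration, each state-action pair has probability at least $p_0/2$ at each step after the first. By the Azuma--Hoeffding inequality, $\dist(P,Q)\le3e^{-L}$ except with probability $e^{-L}$. Also, $X_{t+1}$ is within $\ell_1$ distance $\delta_1$ of its conditional mean at every step of the cycle, except with probability $\lceil e^{4L}\rceil2^Se^{-N\delta_1^2/2}$. This is at most $e^{-L}$ when $c$ is small.

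When both events hold, we have $\nm{X_{t+1}-y_tP}\le4\delta_1$ after exploration. Since $X_{t+1}$ has fluctuations of order $N^{-1/2}$ under any plan, Lemma~\ref{lem:bellman} then gives
\[
\langle y_t,r\rangle+h_Q(X_{t+1})-h_Q(X_t)\ge\rel(P)-4\delta_1/p_0-O(N^{-1/2})\ge\rel(P)-\delta .
\]
By Lemma~\ref{lem:turnpike}, $y_t$ is $\varepsilon_0$-split, and so is used unchanged, at all but $2n_0$ of these steps.

Thus, in expectation, only a fraction $O(e^{-L})$ of the steps in a cycle fail to use $y_Q$ for an accurate $Q$. Each such step costs $O(1)$. Summing \eqref{eq:bell} shows that the average reward of a complete cycle is at least $\rho^\star(P)-O(e^{-L})$. At most two cycles are incomplete.
\end{proof}

\subsection{Step 3: Storing the Memory in the Arms}
Put $z=p_0\kappa_0\delta_0/8$. Choose a constant multiple $H$ of $\tau$, and then constants $\zeta,\gamma>0$, so that
\begin{equation}\label{eq:const}
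4\sqrt\gamma+4\gamma+6\cdot2^{-H/\tau}+4H\zeta<z .
\end{equation}
A \emph{message} consists of a memory value of the controller, a \emph{tag} in $[\lceil e^{6L}\rceil]$, and a \emph{list} of $H$ further tags. A label consists of an independent uniform sign $\chi_m$ for each message $m$. We write $\chi_m(i)$ for the sign of arm $i$. The statistics are $\chi_m\phi(s)$ for $\phi\in\{\pm1\}^S$. Call $m$ \emph{visible} at $\bm s$ if $\sum_i\chi_m(i)\phi(s_i)\ge zN$ for some $\phi$.

\paragraph{The policy.} At state $\bm s$, the policy does the following.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item If some visible message lists the tags of all other visible messages, it reads such a message. Otherwise it reads a uniformly random visible message, or a fixed default if there is none.
\item It runs one step of the controller from the memory value just read. It forms a message $m$ from the new memory value and a new uniform tag. The list of $m$ is the tag just read, followed by the first $H-1$ entries of the list just read.
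\item It gives arm $1$ its prescribed action and picks a state $s^\dagger$ in which the plan is $\delta_0$-split. An arm $i\ge2$ in a state $s\ne s^\dagger$ is active if and only if $i\le\ell_s$. An arm $i\ge2$ in state $s^\dagger$ is active if and only if $i+N\mathbf 1\{\chi_m(i)=-1\}\le\ell_{s^\dagger}$. The cutoffs $\ell_s\in\{0,\dots,2N\}$ are chosen to realize the plan exactly.
\end{enumerate}
This policy is stationary and feasible. Its rules are indexed by $m$, $s^\dagger$, the cutoffs and the action of arm $1$. There are $e^{O(L)}$ rules and statistics. Let $\Theta$ be a finite $\zeta$-net of $\Kc$. For small $c$, Lemma~\ref{lem:labels} applies with $\Lambda=\gamma N\ge12L$, and we fix the labels it provides.

\paragraph{Messages are visible when they should be.}
Consider a window of $T_2=\lceil e^{5L}\rceil$ steps. Say that an \emph{error} occurs if the bound of Lemma~\ref{lem:labels} fails, or if a new tag already appears in one of the previous $H$ written messages. The probability of an error in the window is at most $T_2(e^{-\Lambda/2}+H(H+1)e^{-6L})=O(e^{-L})$.

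Suppose there has been no error and $t>2H$. By (\textbf F) and \eqref{eq:const}, every visible message is among the last $H$ written. We claim that the last message $m$ is visible.

When $m$ was written, the plan was $\delta_0$-split in $s^\dagger$. So $\min\{\ell_{s^\dagger},2N-\ell_{s^\dagger}\}\ge\delta_0N-1$. Hence at least $\delta_0N-2$ indices $i\ge2$ satisfy $i\le\ell_{s^\dagger}<i+N$. For these indices, the rule takes action $\mathbf 1\{\chi_m(i)=1\}$ in state $s^\dagger$. In all other cases the rule ignores $\chi_m$.

Forecast under the point $Q\in\Theta$ nearest to $P$. Choose $\phi$ with $\langle Q_{s^\dagger1}-Q_{s^\dagger0},\phi\rangle\ge\kappa_0$. Each arm is in $s^\dagger$ with forecast probability at least $p_0$, and $\chi_m$ was not used in the preceding $H$ steps. So the forecast of $\sum_i\chi_m(i)\phi(S_{i,t})$ is at least
\[
(\delta_0N-2)p_0\kappa_0/2-2N2^{-H/\tau}\ge2zN-2N2^{-H/\tau}.
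\]
Lemma~\ref{lem:labels} and \eqref{eq:const} now prove the claim.

\paragraph{The policy synchronizes.}
The last message is visible, and its tag is not listed by any older visible message. So either it is read by the first clause of step 1, or it is chosen at random with probability at least $1/H$. After $H$ consecutive correct reads, the last message lists the tags of its $H$ predecessors. From then on every read is correct until an error occurs. The expected time until synchronization or an error is at most $3H+H^{H+1}=O(1)$.

\begin{proof}[Proof of Theorem~\ref{thm:rb}]
(a) After synchronization, couple the policy with a version that is always handed the last written message. That version executes the controller exactly, and the two agree unless an error occurs. By Lemma~\ref{lem:controller}, the average reward over the window is at least $\rho^\star(P)-O(e^{-L})$ from every initial state. Split $T$ steps into windows and a remainder of fewer than $T_2\le2e^{5L}$ steps.

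(b) The generic kernels form an open set, so they are the union of increasing compact sets $\Kc_j$. Let $c_j,C_j,N_j$ be the constants from (a), with $N_j$ large enough that $c_jN\ge\log N$ for $N\ge N_j$. Take the largest $j\le N$ such that $N\ge N_j$ and $C_je^{-c_jN}\le e^{-N/a_N}$. Let $\Pi_N$ be the policy for $\Kc_j$ with $L=c_jN$, or any policy if there is no such $j$. This index $j$ tends to infinity with $N$, so each generic kernel is eventually covered.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
Let $\St=\Ac=\{0,1\}$. The reward is the state, and all costs are zero. Divide the arms into $M$ types of equal size, and put $\Delta=\frac18\sqrt{M/(n+N)}$. In the model indexed by $b\in\{0,1\}^M$, an arm of type $j$ moves to state $1$ with probability $\frac12+\Delta$ under action $b_j$, and with probability $\frac12-\Delta$ under the other action. Assumption~\ref{ass:forget} holds with $\tau=1$, and $\rho^\star=\frac12+\Delta$.

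Draw $b$ uniformly. Let $D$ consist of the algorithm's samples and internal randomness. Draw $\bm S$ from the Ces\`aro limit law of the chain under $\widehat\Pi$ started at $\bm s_0$, and draw $\bm A$ from $\widehat\Pi(\bm S)$. The limit law is invariant. So the expected gap equals $2\Delta$ times the expected fraction of arms whose action in $\bm A$ differs from the bit of their type.

We bound the information available to $\bm A$. A Bernoulli$(\frac12\pm\Delta)$ variable has Kullback--Leibler divergence at most $4\Delta^2$ from a fair coin. By invariance, the law of $\bm S$ given $(b,D)$ is a mixture of products of $N$ such variables. By convexity, its divergence from the uniform law is at most $4N\Delta^2$. Compare with the reference law in which all samples and all coordinates of $\bm S$ are fair coins. The chain rule gives the mutual information bound
\[
\mathrm I(b;D,\bm S,\bm A)\le4\Delta^2(n+N)=M/16 .
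\]
The bits of $b$ are independent, so the quantities $\mathrm I_j=\mathrm I(b_j;D,\bm S,\bm A)$ have average at most $1/16$. By Pinsker's inequality, an arm of type $j$ takes action $b_j$ with probability at most $\frac12+\sqrt{\mathrm I_j/2}$. The expected fraction of wrong actions is therefore at least $\frac12-\sqrt{1/32}>\frac14$. So the expected gap is at least $\Delta/2$ for some $b$. \qed

\section{Conclusion}
Under the long-run average criterion, the need for samples in a WCMDP is governed by the ratio between the entropy of the unknown dynamics and the number of arms. Without samples, stationary policies attain the optimal rate $\widetilde\Theta(\sqrt{d/N})$, and for generic restless bandits they come exponentially close to the exact optimum.

Three questions remain open. We do not know whether Theorem~\ref{thm:main} holds when mixing is assumed only for stationary single-armed policies. We also do not know whether its computation and transient can be made polynomial in $d$. Finally, Theorem~\ref{thm:rb}(b) loses an arbitrarily slowly growing factor in the exponent, and it is open whether one sequence of policies can achieve a gap $e^{-c(P)N}$ for every generic $P$.

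\end{document}
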